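# Sparse Metric Learning and Semidefinite Programming to Fixed Scale-Invariant Accuracy in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic metric learning minimizes the LogDet divergence over $d\times d$ positive semidefinite matrices subject to arbitrary linear constraints. We show that, for a diagonal prior and any fixed accuracy, this problem can be solved in nearly linear time. Suppose the input has $N$ nonzero entries and some feasible matrix has its diagonal within a factor $R$ of the prior. Our randomized algorithm uses $N(\varepsilon^{-1}\log(NR/\varepsilon))^{O(1/\sqrt\varepsilon)}$ arithmetic operations. It returns a matrix $A$ whose divergence is at most $\varepsilon d$ above the optimum, and which satisfies every constraint up to an error of $\varepsilon\sqrt{A_{ii}A_{jj}}$ in each entry and a relative error $\varepsilon$ in the right-hand side. Nothing is assumed about the signs, magnitudes or sparsity pattern of the coefficients, so the result applies to general semidefinite programs in primal form. For sparse data, if some feasible metric has a correlation matrix bounded away from singularity, all distance constraints can be met within a factor $1+\varepsilon$. The main tool is an online test for positive definiteness of a changing sparse matrix.

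## 1. Introduction

Learning a Mahalanobis distance means choosing a positive semidefinite matrix that agrees with the available supervision. Two points may be known to be close, or far apart, or closer than some other pair. Each such statement is a linear constraint on the matrix. Information-theoretic metric learning (ITML) (Davis et al., 2007) selects the feasible matrix nearest to a prior in the LogDet divergence.

ITML accepts arbitrary linear constraints, and its objective does not depend on the units of the features. Its cost is harder to control. One Bregman projection takes $O(d^2)$ time however sparse the constraint is, and the feasible set is that of a general semidefinite program (SDP). The known nearly linear time SDP solvers give up one of the two properties. They either restrict the form of the constraints, or need the scale of the solution in advance, for example a unit diagonal. In metric learning, the scale of each feature is part of what must be learned.

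In this paper, we show that generality, scale invariance and nearly linear time can be had together at any fixed accuracy. We measure the error in an entry $A_{ij}$ against $\sqrt{A_{ii}A_{jj}}$, where $A$ is the matrix returned. In this sense our algorithm satisfies every constraint to accuracy $\varepsilon$, and it nearly minimizes the LogDet divergence to a diagonal prior. We assume only that some feasible matrix has its diagonal within a factor $R$ of the prior. For fixed $\varepsilon$, the running time is the input size $N$ times a power of $\log(NR)$. The power grows as $1/\sqrt\varepsilon$, so this is a result about asymptotic complexity, and we make no claim of practical speed.

The algorithm starts from a tiny matrix and only adds positive semidefinite terms to it. Each diagonal entry can then grow appreciably only a few times. The difficulty is to find the terms to add. They are directions in which a sparse gradient matrix is nearly negative, and that matrix changes about $N$ times, so we cannot afford an eigenvector computation after each change. We give an online procedure that either certifies positive definiteness or returns such a direction. Its cost is charged to the entries that changed and to the diagonal entries that grow.

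## 2. Related Work

ITML builds on the kernel learning method of (Kulis et al., 2006), and it covers the relative comparisons of (Schultz & Joachims, 2003). Metrics are built from rank-one terms by boosting in (Shen et al., 2009), with one eigenvector computation per term. The method of (Liu et al., 2015) exploits sparse data, but searches only over diagonally dominant matrices.

General SDPs are solved to high accuracy by interior point methods, which take superlinear time; see (Song & Zhang, 2026) for recent bounds. Matrix multiplicative weights (Arora & Kale, 2007) needs a number of iterations polynomial in the width of the instance. For the guarantee sought here, the width is polynomial in $R$ and $d$. Nearly linear time is known for well-scaled families, such as relaxations of constraint satisfaction problems (Steurer, 2010) and programs with a prescribed diagonal (Lee & Padmanabhan, 2020).

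Width-independent methods instead use positivity. They solve packing and covering linear programs (Young, 2001; Young, 2014; Diakonikolas & Kornowski, 2026) and packing SDPs (Allen-Zhu et al., 2016; Peng et al., 2016). An extension to mixed packing and covering SDPs was proposed in (Jambulapati et al., 2020), but its authors report an error in the iteration bound; see also (Ovsiankin, 2026). Where these specialized solvers apply, they have a much better dependence on $\varepsilon$ than ours, and the positive SDP solvers use a different notion of error. We know of no earlier algorithm that attains our guarantee for general SDPs in time $N^{1+o(1)}$, even for small fixed $\varepsilon$ and polynomially bounded $R$.

Several of our tools are borrowed. Monotone growth with lazily refreshed multipliers follows (Young, 2014). Random walks are used to maintain Schur complements of Laplacians in (Durfee et al., 2019). We also use the logarithmic method (Bentley & Saxe, 1980), truncated matrix-vector products (Spielman & Teng, 2004), the IMS localization formula (Cycon et al., 1987), and a trace potential in the spirit of (Orecchia et al., 2012). The closest data structure is the dynamic power method of (Adil & Saranurak, 2024), which treats decreasing updates chosen obliviously. Our updates are adaptive and have both signs, and our matrices need not be diagonally dominant.

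## 3. Problem Formulation

We are given symmetric $d\times d$ matrices $M_1,\dots,M_c$, as lists of nonzero entries, and real numbers $b_1,\dots,b_c$. Constraints with $M_k=0$ and $b_k=0$ are discarded, and we assume $c\ge1$. The input size is $N=d+c+\sum_k\mathrm{nnz}(M_k)$. With $D(A)=\operatorname{tr}A-\log\det A-d$, the problem is

$$\min_{A\succeq0}\ D(A)\quad\text{subject to}\quad \operatorname{tr}(M_kA)\le b_k,\qquad k=1,\dots,c.\tag{3.1}$$

This is ITML with the identity as prior. Any diagonal prior reduces to it by rescaling the features. We write $\mathrm{OPT}$ for the optimal value, which is $+\infty$ if all feasible matrices are singular.

Define the *size* of the $k$-th constraint at $A$ by

$$\sigma_k(A)=|b_k|+\sum_{i,j}|(M_k)_{ij}|\sqrt{A_{ii}A_{jj}}.\tag{3.2}$$

We call $A\succeq0$ *$\varepsilon$-feasible* if

$$\operatorname{tr}(M_kA)\le b_k+\varepsilon\,\sigma_k(A)\quad\text{for all }k.\tag{3.3}$$

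This condition is unchanged when any feature or any constraint is rescaled. For diagonal $M_k$, it is the componentwise backward error of (Oettli & Prager, 1964). For matrices with unit diagonal, it is the usual additive error for relaxations such as that of maximum cut. Errors relative to $\sqrt{A_{ii}A_{jj}}$ are also standard in the numerical analysis of positive definite matrices (Demmel & Veselić, 1992).

We count operations on real numbers, including elementary functions and random draws, at unit cost.

**Theorem 1.** *Let $0<\varepsilon<1$ and $R\ge2$ be given, and suppose that some feasible matrix for (3.1) has all its diagonal entries in $[1/R,R]$. With probability at least $1-1/N$, Algorithm 1 stops after*

$$N\cdot\big(\varepsilon^{-1}\log(NR/\varepsilon)\big)^{O(1/\sqrt\varepsilon)}$$

*operations and returns an $\varepsilon$-feasible $A\succ0$ with $D(A)\le\mathrm{OPT}+\varepsilon d$. The matrix $A$ is returned as a sum of factored terms, and can be applied to a vector within the same bound.*

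The feasible matrix in the hypothesis may be singular. A bound on a linear objective can be included as one more constraint.

## 4. Algorithm

In this section, we reduce (3.1) to an online test for positive definiteness, which is constructed in Section 5. We then apply the result to distance constraints. Throughout, we use the parameters

$$\theta=\frac{\varepsilon}{100},\qquad U=\frac{NR}{\theta},\qquad L=\log U,\qquad \rho=U^{-6},\qquad \gamma=U^{-2},$$

$$\alpha=\frac{3L}{\theta},\qquad \delta=\frac{\theta}{16\alpha},\qquad \nu=\frac{\theta}{28L},\qquad \Gamma=\big\lceil (L/\theta)^{C_0/\sqrt\theta}\big\rceil .$$

Logarithms are natural, and $C_0$ is a sufficiently large absolute constant. Note that $U\ge400$.

### 4.1. Metric Learning by Monotone Growth

The algorithm keeps a working matrix $X$ and a clock $t$, and it aims to keep $X/t$ nearly feasible. Initially $X=\rho I$ and $t=\rho$. Let $s_i=\sqrt{X_{ii}}$ and $S=\operatorname{diag}(s_i)$, and put

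$$h_k=\operatorname{tr}(M_kX)-b_kt,\qquad \sigma_k=|b_k|t+\sum_{i,j}|(M_k)_{ij}|s_is_j .$$

Let $\sigma_k^0$ be the initial value of $\sigma_k$. The relative violation and the multiplier of constraint $k$ are

$$r_k=\frac{h_k-\sigma_k^0}{\sigma_k}-9\theta,\qquad y_k=\frac{\gamma\alpha e^{\alpha r_k}}{\sigma_k}.$$

We store a copy $\hat y_k$ of $y_k$ and refresh it only occasionally. From the stored copies we form

$$G=I+\sum_k\hat y_kM_k,\qquad H=SGS-\nu tI,\qquad (w_{ij})=S\Big(I+\sum_k\hat y_k|M_k|\Big)S+\nu tI,$$

where $|M_k|$ is the entrywise absolute value. Let $w_i=\sum_jw_{ij}$ and $W=\operatorname{diag}(w_i)$. The entries of both $H$ and $SGS$ are at most $w_{ij}$ in absolute value, so both matrices lie between $-W$ and $W$.

A *growth direction* is a matrix $\Delta\succeq0$ with nonempty support $Z=\{i:\Delta_{ii}>0\}$ such that

$$\Gamma^{-38}\le\Delta_{ii}\le1\quad(i\in Z),\qquad \operatorname{tr}\big((H-7\theta W)\Delta\big)\le0.\tag{4.1}$$

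It is given as a diagonal matrix plus at most $\Gamma^{12}$ rank-one terms supported in $Z$. The *tester* of Section 5 either returns a growth direction or reports that $H\succeq\theta W$.

In the second case we advance the clock and add a sample covariance of a Gaussian whose precision matrix is close to $G$. The matrix $\bar G=W^{-1/2}SGSW^{-1/2}$ then has its spectrum in $[\theta,1]$. Truncating the power series of $x^{-1/2}$ at $x=1$ gives a polynomial $p$ of degree $O(\theta^{-1}\log(1/\theta))$ with $1-\theta\le xp(x)^2\le1$ on $[\theta,1]$. Hence

$$Y=SW^{-1/2}p(\bar G)^2W^{-1/2}S\quad\text{satisfies}\quad(1-\theta)G^{-1}\preceq Y\preceq G^{-1}.\tag{4.2}$$

Let $\tilde Y$ be the average of $xx^T$ over $O(L/\theta^2)$ independent samples $x\sim\mathcal N(0,Y)$. With probability at least $1-U^{-10}$,

$$\operatorname{tr}(G\tilde Y)\le(1+\theta)d,\qquad|\tilde Y_{ij}-Y_{ij}|\le\theta\sqrt{Y_{ii}Y_{jj}}\quad\text{for all }i,j.\tag{4.3}$$

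This follows from the chi-squared tail bound, applied to the quadratic form of $\tilde Y$ at the columns of $G^{1/2}$ and at the vectors $e_i/\sqrt{Y_{ii}}\pm e_j/\sqrt{Y_{jj}}$.

> **Algorithm 1** Metric learning by monotone growth
>
> **Input:** constraints $(M_k,b_k)$, accuracy $\varepsilon$, range $R$
>
> 1. $X\leftarrow\rho I$, $t\leftarrow\rho$, and $\hat y_k\leftarrow y_k$ for all $k$.
> 2. **while** $t<1$:
>    - Query the tester.
>    - *Growth step.* If it returns $\Delta$, set $X\leftarrow X+\delta S\Delta S$.
>    - *Clock step.* Otherwise set $\tau\leftarrow\min(1-t,\ \delta\nu t/2)$, $X\leftarrow X+\tau\tilde Y$, and $t\leftarrow t+\tau$.
>    - Set $\hat y_k\leftarrow y_k$ for each $k$ such that $\sigma_k$ has grown by a factor of at least $e^\delta$ since $\hat y_k$ was last set.
> 3. Let $X^\circ$ be the same sum of terms as $X$, with each $\tilde Y$ replaced by its $Y$.
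>
> **return** $A=(1-8\theta)X^\circ$

We store the terms added to $X$, but compute only its diagonal and the entries that occur in some constraint.

### 4.2. Analysis

For now, assume that the tester answers correctly and that (4.3) holds at every clock step. At a clock step, $H\succeq0$ gives

$$G\succeq\nu tS^{-2}.\tag{4.4}$$

By (4.2) and (4.3), it follows that $\tau\tilde Y_{ii}\le\delta X_{ii}$. Every step therefore has the form

$$X\leftarrow X+SES,\quad t\leftarrow t+\tau,\qquad E\succeq0,\quad E_{ii}\le\delta,\quad0\le\tau\le\delta t.\tag{4.5}$$

We track the potential

$$\Psi=(1-7\theta)\operatorname{tr}X+\gamma\sum_k\Big(e^{\alpha r_k}-\log\frac{\sigma_k}{\sigma_k^0}\Big).$$

**Lemma 1 (One step).** *The step (4.5) increases $\Psi$ by at most*

$$\operatorname{tr}(SGSE)-7\theta\sum_i(w_i-\nu t)E_{ii}-\tau\sum_k\hat y_kb_k,$$

*where all quantities are evaluated before the step. Moreover, $|y_k-\hat y_k|\le\theta\hat y_k$ at all times.*

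*Proof.* Move along the step at constant speed for unit time, and let primes denote derivatives. Since $X'\succeq0$,

$$|X'_{ij}|\le\tfrac12\big(X'_{ii}s_j/s_i+X'_{jj}s_i/s_j\big)=(s_is_j)'.$$

Thus $|h_k'|\le\sigma_k'$. The same formula shows that $\sigma_k'\ge\sigma_k'(0)/(1+\delta)$.

We have $r_k'=(h_k'-(r_k+9\theta)\sigma_k')/\sigma_k$. Also $|r_k+9\theta|\le2$, because $|h_k|\le\sigma_k$. Hence $|(\log y_k)'|\le4\alpha(\log\sigma_k)'$. Since the last refresh, $\sigma_k$ has grown by a factor of at most $e^{2\delta}$. So $|\log(y_k/\hat y_k)|\le8\alpha\delta=\theta/2$, which gives the second claim.

The derivative of the term of $\Psi$ belonging to constraint $k$ is

$$y_k(h_k'-9\theta\sigma_k')+\gamma\big(-\alpha r_ke^{\alpha r_k}-1\big)\sigma_k'/\sigma_k .$$

The second summand is nonpositive, since $-xe^x\le1$. The first is at most

$$\hat y_k\big(h_k'+\theta\sigma_k'-9\theta(1-\theta)\sigma_k'\big)\le\hat y_k\big(h_k'-7\theta\sigma_k'(0)\big).$$

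Finally, with $S$, $w_i$ and $t$ taken at the start of the step,

$$\sum_k\hat y_kh_k'=\operatorname{tr}(SGSE)-\operatorname{tr}X'-\tau\sum_k\hat y_kb_k,\qquad \sum_k\hat y_k\sigma_k'(0)\ge\sum_i(w_i-\nu t)E_{ii}-\operatorname{tr}X'.$$

Adding $(1-7\theta)\operatorname{tr}X'$ cancels the terms in $\operatorname{tr}X'$ and proves the first claim. ∎

**Lemma 2 (Invariant).** *Under the hypothesis of Theorem 1, after every step and for every feasible $A^*$,*

$$(1-7\theta)\operatorname{tr}X+\gamma\sum_ke^{\alpha r_k}\le3\theta d+\sum\tau\big[(1+\theta)d+\operatorname{tr}A^*-\operatorname{tr}(GA^*)\big],\tag{4.6}$$

*where the last sum runs over the clock steps so far. Consequently*

$$\operatorname{tr}X\le3dR,\qquad r_k\le\theta,\qquad\sum_k\hat y_k\sigma_k\le4\alpha dR,\qquad U^{-8}\le w_i\le U^8.\tag{4.7}$$

*Proof.* Initially $r_k\le0$, so $\Psi\le d\rho+\gamma c\le\theta$ and all the claims hold. Suppose that they hold before a step. After it, $X_{ii}\le6dR\le U$. Each $X_{ii}$ and each $\sigma_k$ has therefore grown by a factor of at most $U^7$ since the start. In particular, the logarithmic terms of $\Psi$ total at most $7L\gamma c\le\theta$.

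By Lemma 1 and (4.1), a growth step increases $\Psi$ by at most

$$(1+7\theta)\nu t\operatorname{tr}E\le4\nu\sum_i\log(1+E_{ii}).$$

Over all growth steps this is at most $28\nu Ld=\theta d$.

A clock step increases $\Psi$ by at most $\tau[\operatorname{tr}(G\tilde Y)-\sum_k\hat y_kb_k]$. Feasibility of $A^*$ gives

$$\operatorname{tr}(GA^*)\le\operatorname{tr}A^*+\sum_k\hat y_kb_k.\tag{4.8}$$

Together with (4.3), these bounds prove (4.6).

Now take the $A^*$ from the hypothesis. Since $G\succeq0$ at clock steps, the right side of (4.6) is at most $2dR$. This gives $\operatorname{tr}X\le3dR$ and $e^{\alpha r_k}\le U^3$, that is, $r_k\le\theta$. It also gives the third bound, because $\hat y_k\le2y_k$. The last bound follows from $\nu\rho\le w_i\le\operatorname{tr}X+\sum_k\hat y_k\sigma_k+\nu$. ∎

*Proof of Theorem 1.* **Feasibility.** The last clock step begins with $t\ge1/2$. Apply (4.4), (4.8) and (4.7) at that step, with the $A^*$ from the hypothesis. Using $|b_k|\le\sigma_k/t$, we get

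$$\frac{\nu}{2RX_{ii}}\le\operatorname{tr}(GA^*)\le dR+8\alpha dR\le9\alpha dR .$$

Thus $X_{ii}\ge\nu/(18\alpha dR^2)\ge U^{-5}\ge\rho/\theta$ for every $i$. At termination, therefore, $\sigma_k^0\le\theta\sigma_k$. Since $r_k\le\theta$ and $t=1$, the matrix $X$ is $11\theta$-feasible.

By (4.3) and the Cauchy–Schwarz inequality, $|X_{ij}-X^\circ_{ij}|\le\theta(X^\circ_{ii}X^\circ_{jj})^{1/2}$. So $|A_{ij}-X_{ij}|\le9\theta(X^\circ_{ii}X^\circ_{jj})^{1/2}$, and

$$\operatorname{tr}(M_kA)-b_k\le\big(11\theta(1+\theta)+9\theta\big)\sigma_k(X^\circ)\le23\theta\,\sigma_k(A).$$

**Objective.** Let $A^*\succ0$ be any feasible matrix. Apply $x\ge1+\log x$ to the eigenvalues of $GA^*$ and use (4.2). At each clock step this gives

$$\operatorname{tr}(GA^*)\ge d+\log\det A^*-\log\det Y-2\theta d.$$

We have $X^\circ\succeq\rho I+\sum\tau Y$ with $\rho+\sum\tau=1$. By concavity, $\sum\tau\log\det Y\le\log\det X^\circ$. Substituting in (4.6), and using $\operatorname{tr}X\ge(1-\theta)\operatorname{tr}X^\circ$, we obtain

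$$(1-8\theta)\operatorname{tr}X^\circ-\log\det X^\circ-d\le D(A^*)+6\theta d .$$

Hence $D(A)\le D(A^*)+15\theta d$.

**Running time.** Let $\deg(i)$ be one plus the total number of nonzero entries in row $i$ of the matrices $M_k$. Let $\deg(Z)=\sum_{i\in Z}\deg(i)$, which is at most $N$ for every $Z$. There are three kinds of work.

- A growth step with support $Z$ costs $\deg(Z)\Gamma^{O(1)}$ and changes $O(\deg Z)$ entries of $H$ and $w$. It multiplies $X_{ii}$ by at least $1+\delta\Gamma^{-38}$ for each $i\in Z$. Each $i$ therefore lies in $O(L\Gamma^{38}/\delta)$ supports.
- Each $\hat y_k$ is refreshed $O(L/\delta)$ times. A refresh changes at most $\mathrm{nnz}(M_k)$ entries of each matrix.
- There are $O(L/(\delta\nu))$ clock steps. Each costs $N(L/\theta)^{O(1)}$ and changes $O(N)$ entries.

So the total work outside the tester, the number of changed entries, and the sum of $\deg(Z)$ over growth steps are all at most $N\Gamma^{O(1)}$. By Theorem 2 below, whose hypotheses hold by (4.7), the tester also takes time $N\Gamma^{O(1)}$.

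These counts are valid up to the first failure of the tester or of (4.3). The probability of any failure is thus at most $N\Gamma^{O(1)}e^{-\Gamma}$, plus $U^{-10}$ for each clock step. This is less than $1/N$. ∎

### 4.3. Distance Constraints and Kernel Learning

Similarity, dissimilarity and relative distance constraints all have the form

$$a_k+\sum_{z\in\mathcal S_k}z^TAz\ \le\ a_k'+\sum_{z\in\mathcal D_k}z^TAz,\qquad a_k,a_k'\ge0,\tag{4.9}$$

where each $z$ is a difference of two data points. For sparse data, we can turn (3.3) into a multiplicative guarantee on the distances themselves. Below, $\operatorname{diag}(A)$ denotes the diagonal part of $A$.

**Corollary 1.** *Suppose that the constraints (4.9) list $n$ vectors in total, each with at most $\kappa$ nonzero coordinates. Suppose that they are satisfied by some $A^*$ with diagonal in $[1/R,R]$ and $A^*\succeq\mu\operatorname{diag}(A^*)$, where $0<\mu\le1$. One run of Algorithm 1, with $N\le d+c+\kappa^2n$ and accuracy $\varepsilon^2\mu/(12\kappa)$, then yields, with the success probability of Theorem 1, a matrix $A\succ0$ such that $D(A)\le D(A^*)+\varepsilon d$ and every left side in (4.9) is at most $1+\varepsilon$ times its right side.*

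*Proof.* Put $\lambda=\varepsilon\mu/4$ and substitute $A=(1-\lambda)C+\lambda\operatorname{diag}(C)$. This makes (4.9) a system of linear constraints on $C$. The matrix $C^*=(A^*-\lambda\operatorname{diag}A^*)/(1-\lambda)$ satisfies them. It has the same diagonal as $A^*$, and $C^*\succeq(1-\varepsilon/4)A^*$. Hence $D(C^*)\le D(A^*)+\varepsilon d/2$.

Let $C$ be the output of Algorithm 1 at accuracy $\varepsilon\lambda/(3\kappa)$, and let $A$ be the corresponding matrix. Concavity of $\log\det$ and Hadamard's inequality give $D(A)\le D(C)\le D(A^*)+\varepsilon d$. For each listed $z$,

$$\Big(\sum_i|z_i|\sqrt{C_{ii}}\Big)^2\le\kappa\sum_iz_i^2C_{ii}\le\frac\kappa\lambda\,z^TAz .$$

So $\sigma_k(C)$ is at most $\kappa/\lambda$ times the sum of the two sides of (4.9). The left side therefore exceeds the right by at most $\varepsilon/3$ times that sum. The claim follows from $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

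For fixed $\varepsilon$, $\mu$ and $\kappa$, the running time is nearly linear. Learning a kernel matrix from distance constraints, with the identity as prior, is the case $z=e_i-e_j$ and $\kappa=2$.

## 5. Online Testing of Positive Definiteness

In this section, we construct the tester and bound its total cost.

### 5.1. Problem Formulation

The tester holds symmetric matrices $H$ and $(w_{ij})$ on a fixed sparsity pattern. Row $i$ of the pattern contains the diagonal and has at most $\deg(i)$ entries, where $\sum_i\deg(i)\le N$. An *update* changes both matrices at one position $(i,j)$ and its mirror image. A *query* must be answered by a growth direction (4.1), or by a report that $H\succeq\theta W$. At each query we assume that $|H_{ij}|\le w_{ij}$ and $U^{-8}\le w_i\le U^8$. Updates may depend on earlier answers. The *load* is $N$, plus the number of updates and queries, plus the sum of $\deg(Z)$ over the directions returned so far.

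**Theorem 2 (Online test).** *There is a tester with the following property. For every $n$, except with probability $4ne^{-\Gamma}$, all answers given while the load is at most $n$ are correct, and they take total time $n\Gamma^{O(1)}$.*

We use the inner product $\langle u,v\rangle=\sum_iw_iu_iv_i$. In the rest of this section, the norm $\|\cdot\|$, self-adjointness and the ordering of operators refer to this inner product. We write $w(Z)=\sum_{i\in Z}w_i$. Let

$$P=W^{-1}H-5\theta I .$$

This operator is self-adjoint, and its absolute row sums are at most $2$. So $\|P\|\le2$. The statement $H\succeq\theta W$ is equivalent to $P\succeq-4\theta I$.

The tester will repeatedly add a small set $T$ of coordinates to a large disjoint set $O$ that has already been tested. It must do so in time roughly $|T|$. Each addition may weaken the lower bound on the spectrum by only

$$\eta=\theta/(\ell^*+1),\qquad\text{where }\ell^*=\lceil\log_2d\rceil .$$

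### 5.2. A Polynomial Schur Complement

The natural test is a Schur complement onto $T$. We will evaluate polynomials in $P_{OO}$ by random walks, at a cost exponential in the degree. Approximating an inverse with spectral gap $\eta$ would need degree about $\eta^{-1/2}$, which is too large. The next lemma shows that a one-sided bound on the inverse is enough, and its degree is only logarithmic in $1/\eta$.

Let $m=\lceil3\theta^{-1/2}\log(4/\eta)\rceil$, and let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. Define the polynomials

$$f(x)=\frac{\mathcal T_m(1+\theta-x)}{\mathcal T_m(1+\theta)},\qquad q(x)=\frac{1-f(x)}{x},\qquad g(x)=\frac{1-f(x)^2}{x}=2q(x)-xq(x)^2 .$$

By the Chebyshev recurrence, their absolute coefficients sum to $2^{O(m)}$. We take $C_0$ large enough that $\Gamma$ exceeds each quantity of the form $2^{O(m)}$ below. Put

$$B=P_{TT}-P_{TO}\,g(P_{OO})\,P_{OT}.$$

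**Lemma 3.**

*(a) Let $\beta\ge3\theta$ and $T'\subseteq T$. If $P_{OO}\succeq-\beta I$ and $B_{T'T'}\succeq-3\theta I$, then the restriction of $P$ to $O\cup T'$ is at least $-(\beta+\eta)I$.*

*(b) For $x\in\mathbb R^T$, let $u$ equal $x$ on $T$, equal $-q(P_{OO})P_{OT}x$ on $O$, and vanish elsewhere. Then $\langle u,Pu\rangle=\langle x,Bx\rangle$.*

*Proof.* Part (b) follows by expanding $\langle u,Pu\rangle$ and using the last expression for $g$. For part (a), we claim that

$$g(x)\ge\frac1{x+\beta+\eta}\quad\text{for }-\beta\le x\le2.\tag{5.1}$$

The function $\operatorname{arccosh}$ increases by at least $\sqrt\theta/3$ on each of $[1,1+\theta]$ and $[1+\theta,1+2\theta]$. By the choice of $m$, we have $|f|\le\eta/2$ on $[\theta,2]$ and $f(-\theta)\ge2/\eta$.

On $[\theta,2]$ this gives $g(x)\ge(1-\theta/3)/x\ge1/(x+\theta)$. On $(-\infty,\theta]$, the function $f$ is positive and convex, with $f(0)=1$. So $q$ is nonincreasing there, and $g=q(1+f)\ge q>0$. It follows that $g\ge q(\theta)\ge1/(2\theta)$ on $[-\theta,\theta]$, and that $g\ge q(-\theta)\ge1/\eta$ on $[-\beta,-\theta]$. Each of these three bounds implies (5.1) on its interval.

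Now $P_{OO}+(\beta+\eta)I$ is positive definite, and by (5.1) its inverse is at most $g(P_{OO})$. The Schur complement of this block in the restriction of $P+(\beta+\eta)I$ to $O\cup T'$ is therefore at least $B_{T'T'}+\beta I\succeq0$. ∎

We keep each row of $w$ in a tree of partial sums. An update, or a draw of $j$ with probability $w_{ij}/w_i$, then takes time $O(L)$.

**Lemma 4.** *In time $|T|\Gamma^{O(1)}$ one can construct a self-adjoint $\hat B$ with $|T|\Gamma^{O(1)}$ nonzero entries such that $\|\hat B-B\|\le\theta$ with probability at least $1-e^{-\Gamma}$. Also, $\|B\|\le\Gamma$.*

*Proof.* Consider the lazy random walk with transition probabilities $K_{ij}=(w_{ij}/w_i+\mathbf 1_{i=j})/2$. It is reversible with respect to the weights $w_i$, and $|P_{ij}|\le2K_{ij}$.

Start at $i\in T$ and walk until a step lands outside $O$, for at most $2m+1$ steps. If the walk ends at some $j\in T$, assign it a value $\zeta$ as follows. Multiply the ratios $P/K$ along the path. If the path has length $n+2$ with $n\ge0$, multiply also by minus the coefficient of $x^n$ in $g$. Then

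$$|\zeta|\le\Gamma,\qquad B_{ij}=\mathbb E\big[\zeta\,\mathbf 1\{\text{the walk ends at }j\}\big].$$

So $B$ has absolute row sums at most $\Gamma$, and $\|B\|\le\Gamma$. If $p_{ij}$ is the probability of ending at $j$, then reversing paths gives $w_ip_{ij}=w_jp_{ji}$.

We estimate the symmetric matrix $W^{1/2}BW^{-1/2}$. Order $T$ by increasing weight, breaking ties arbitrarily. A walk from $i$ contributes $\zeta e_ie_i^T$ if it ends at $i$. It contributes

$$\zeta\sqrt{w_i/w_j}\,(e_ie_j^T+e_je_i^T)$$

if it ends at a later $j\in T$, and zero otherwise. With one walk from each $i$, the expected contributions sum to $W^{1/2}BW^{-1/2}$. Each contribution has spectral norm at most $\Gamma$. Their expected squares sum to at most

$$\Gamma^2\sum_{i,j}p_{ij}\Big(e_ie_i^T+\frac{w_i}{w_j}e_je_j^T\Big)\preceq2\Gamma^2I .$$

Average over $\Gamma^4$ walks from each $i$. We apply the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4): for independent centered symmetric $d\times d$ matrices of norm at most $a$, whose expected squares have a sum of norm at most $v$, the sum has norm above $\theta$ with probability at most $2d\exp(-\theta^2/(2v+2a\theta/3))$. Here $a=2\Gamma^{-3}$ and $v=2\Gamma^{-2}$. The failure probability is at most $2d\exp(-\theta^2\Gamma^2/6)\le e^{-\Gamma}$. ∎

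### 5.3. From a Failed Test to a Growth Direction

The vector $u$ in Lemma 3(b) may have many tiny entries, and we cannot afford to compute them. We will compute only a band of entries of comparable size. The slack in (4.1) then pays for increasing every diagonal entry whose row we had to read. Define

$$\operatorname{gain}(v)=7\theta\|v\|^2-v^THv .$$

This is a quadratic form of norm at most $2$.

**Lemma 5.** *Given $x\in\mathbb R^T$ with $\|x\|=1$ and $\langle x,Bx\rangle\le0$, one can find a set $Z$ and a vector $v$ supported in $Z$ such that*

$$\|v\|_\infty\le1,\qquad\operatorname{gain}(v)\ge\Gamma^{-25}w(Z),\qquad\sum_{i\in Z\cap T}w_ix_i^2\ge\Gamma^{-6}.$$

*The time taken is $(|T|+\deg Z)\Gamma^{O(1)}$.*

*Proof.* Let $u$ be as in Lemma 3(b). Then $1\le\|u\|\le\Gamma$ and $\operatorname{gain}(u)\ge2\theta\|u\|^2$.

**Some band has positive gain.** Let $\omega=2/\sqrt\theta$, so that $e^{2\omega}\le\Gamma$. Let $\chi(a)=\cos(\pi a/2)$ on $[-1,1]$, and $\chi=0$ elsewhere. For $n\in\mathbb Z$, define

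$$\phi_n(a)=a\,\chi\big(\omega^{-1}\log|a|-n\big),\qquad\phi_n(0)=0,\qquad\lambda_n=e^{\omega(n+1)}.$$

The function $\phi_n$ is $2$-Lipschitz, and it vanishes unless $\lambda_n/\Gamma\le|a|\le\lambda_n$. We apply it to vectors entrywise.

The curve $a\mapsto(\chi(a-n))_n$ lies on the Euclidean unit sphere and has speed $\pi/2$. So $\sum_n\|\phi_n(u)\|^2=\|u\|^2$, and

$$\Big|u^THu-\sum_n\phi_n(u)^TH\phi_n(u)\Big|\le\frac{\pi^2}{8\omega^2}\sum_{i,j:\,u_iu_j\ne0}w_{ij}|u_iu_j|\log^2\Big|\frac{u_i}{u_j}\Big|\le\frac{\pi^2}{4\omega^2}\|u\|^2\le\theta\|u\|^2 .$$

Here we used $ab\log^2(a/b)\le(a-b)^2\le a^2+b^2$ for $a,b>0$. Thus $\sum_n\operatorname{gain}(\phi_n(u))\ge\theta$.

Since $\|u\|_\infty\le\Gamma U^4$, the bands with $\lambda_n>\Gamma^2U^4$ vanish. Those with $\lambda_n<U^{-6}$ have total gain at most $2dU^{-4}\le\theta/2$. At most $\Gamma$ bands remain, so one of them has gain at least $\theta/(2\Gamma)\ge\Gamma^{-2}$.

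**Computing one band.** Fix $n$ and put $\tau=\lambda_n\Gamma^{-10}$. Let $[\,\cdot\,]$ set to zero all entries smaller than $\tau$ in absolute value. Writing $q_l$ for the coefficients of $q$, compute

$$z_0=[x],\qquad z_{l+1}=\big[(Pz_l)|_O\big]\quad(0\le l<m),\qquad\tilde u=z_0-\sum_{l<m}q_lz_{l+1}.$$

Let $Z_n$ be the union of the supports of the $z_l$. The computation takes time $O(|T|+m\deg Z_n)$.

Without truncation, this recursion produces $u$. By induction, truncation changes $z_l$ by at most $2^{l+1}\tau$ in each entry, and $\|z_l\|\le2^l\|z_0\|$. Every nonzero entry of $z_l$ is at least $\tau$ in absolute value. Hence

$$\|\tilde u-u\|_\infty\le\lambda_n\Gamma^{-9},\qquad\|\tilde u\|\le\Gamma\|z_0\|,\qquad w(Z_n)\le\Gamma/\tau^2=\Gamma^{21}/\lambda_n^2 .$$

If $\phi_n(\tilde u_i)\ne\phi_n(u_i)$, then $|u_i|\ge\lambda_n/(2\Gamma)$, so the two values differ by at most $4\Gamma^{-8}|u_i|$. Thus $\|\phi_n(\tilde u)-\phi_n(u)\|\le\Gamma^{-6}$, and the gains of these two vectors differ by at most $6\Gamma^{-5}$.

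**The search.** Process the bands with $U^{-6}\le\lambda_n\le\Gamma^2U^4$ in decreasing order of $\lambda_n$. Stop at the first with $\operatorname{gain}(\phi_n(\tilde u))\ge\Gamma^{-3}$; we have shown that there is one. Return $v=\phi_n(\tilde u)/\lambda_n$, and let $Z$ be the union of the sets $Z_{n'}$ computed so far.

The time bound and $\|v\|_\infty\le1$ are immediate. Summing a geometric series gives $w(Z)\le2\Gamma^{21}/\lambda_n^2$, so

$$\operatorname{gain}(v)\ge\Gamma^{-3}/\lambda_n^2\ge\Gamma^{-25}w(Z).$$

Finally, $\Gamma^{-3}\le2\|\tilde u\|^2\le2\Gamma^2\|z_0\|^2$. Since $z_0$ is the restriction of $x$ to a subset of $Z$, the last claim follows. ∎

### 5.4. Algorithm and Analysis

One application of Lemma 5 costs at least $|T|$, but may return a very small set. We must therefore bound the number of applications independently of $|T|$. Algorithm 2 achieves this by using random vectors, which mix all the strongly negative eigenvectors of $\hat B$. We write $I_Z$ for the diagonal indicator matrix of $Z$.

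> **Algorithm 2** Prune$(T,O)$
>
> 1. Construct $\hat B$ by Lemma 4. Set $T'\leftarrow T$ and $p\leftarrow\Gamma^3$.
> 2. **repeat** $\Gamma^{12}$ times:
>    - Set $Q\leftarrow I-\hat B_{T'T'}/(2\Gamma)$.
>    - Draw independent $\xi_i\sim\mathcal N(0,1/w_i)$ for $i\in T'$, and set $x\leftarrow Q^p\xi$.
>    - If $x\ne0$ and $\langle x,\hat Bx\rangle\le-\theta\|x\|^2$, apply Lemma 5 to $x/\|x\|$, record $(v,Z)$, and set $T'\leftarrow T'\setminus Z$.
>
> **return** $T'$ and, if any pair was recorded, $\Delta=\frac1{2\Gamma^{12}}\sum_{(v,Z)}\big(vv^T+\Gamma^{-25}I_Z\big)$

**Lemma 6.** *With probability at least $1-2e^{-\Gamma}$, the following hold. The output satisfies $B_{T'T'}\succeq-3\theta I$. The matrix $\Delta$, if returned, is a growth direction whose support contains $T\setminus T'$. The time taken is $(|T|+\deg(\operatorname{supp}\Delta))\Gamma^{O(1)}$, with the second term absent if no $\Delta$ is returned.*

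*Proof.* Assume that $\|\hat B-B\|\le\theta$. Then every application of Lemma 5 is legitimate, and $0\preceq Q\preceq2I$. Each recorded pair satisfies

$$\operatorname{tr}\big((H-7\theta W)(vv^T+\Gamma^{-25}I_Z)\big)\le-\operatorname{gain}(v)+\Gamma^{-25}w(Z)\le0 .$$

The claims about $\Delta$ and the running time follow. It remains to show that $\hat B_{T'T'}\succeq-2\theta I$ at the end.

Let $\Phi=\operatorname{tr}Q^{2p}$. For any $V\subseteq T'$,

$$\operatorname{tr}(Q_{VV})^{2p}\le\sum_{i\in V}(Q^{2p})_{ii}.\tag{5.2}$$

To see this, sum Jensen's inequality $\langle\psi,Q\psi\rangle^{2p}\le\langle\psi,Q^{2p}\psi\rangle$ over an orthonormal eigenbasis of $Q_{VV}$. In particular, $\Phi$ never increases. Initially $\Phi\le d\,4^p$.

Call a round *open* if it begins with $\hat B_{T'T'}$ having an eigenvalue below $-2\theta$. In an open round, $\Phi\ge(1+\theta/\Gamma)^{2p}\ge1$. The variable $\sqrt{w_i}\,x_i$ is a centered Gaussian of variance $(Q^{2p})_{ii}$. Also $\mathbb E\|x\|^2=\Phi$ and $\mathbb E\|x\|^4\le3\Phi^2$. The Paley–Zygmund inequality, the Gaussian tail bound and Markov's inequality show that, with probability at least $1/20$,

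$$\|x\|^2\ge\Phi/2,\qquad w_ix_i^2\le\Gamma(Q^{2p})_{ii}\ \text{ for all }i,\qquad\|\xi\|^2\le\Gamma d .\tag{5.3}$$

Suppose that (5.3) holds in an open round. The part of $x$ in the eigenspaces of $\hat B_{T'T'}$ with eigenvalue at least $-3\theta/2$ has squared norm at most

$$\Gamma d\Big(1+\frac{3\theta}{4\Gamma}\Big)^{2p}\le\Gamma de^{-\Gamma}\Phi\le2\Gamma de^{-\Gamma}\|x\|^2 .$$

Since $\|\hat B\|\le2\Gamma$, it follows that $\langle x,\hat Bx\rangle\le-\theta\|x\|^2$. So a set $Z$ is removed. By Lemma 5 and (5.3),

$$\sum_{i\in Z\cap T'}(Q^{2p})_{ii}\ge\Gamma^{-7}\|x\|^2\ge\Gamma^{-8}\Phi .$$

By (5.2), the round multiplies $\Phi$ by at most $1-\Gamma^{-8}$.

This can happen in at most $\Gamma^8\log(d\,4^p)+1\le3\Gamma^{11}$ open rounds. By a Chernoff bound, the probability that all $\Gamma^{12}$ rounds are open is at most $e^{-\Gamma}$. Once $\hat B_{T'T'}\succeq-2\theta I$, this remains true as $T'$ shrinks. ∎

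*Proof of Theorem 2.* Each coordinate is either *inactive* or belongs to one of the layers $V_0,\dots,V_{\ell^*}$. Initially all are inactive. We maintain the invariant that, for every $\ell$,

$$P\text{ restricted to }V_\ell\cup\dots\cup V_{\ell^*}\text{ is at least }-\beta_\ell I,\qquad\beta_\ell=3\theta+(\ell^*+1-\ell)\eta .\tag{5.4}$$

An update at $(i,j)$ makes $i$ and $j$ inactive. The entries of $H$ among the other coordinates, and the weights of those coordinates, do not change. So (5.4) is preserved.

To answer a query, we repeat the following *insertion* while some coordinate $i$ is inactive. Take the least $\ell$ with $1+|V_0|+\dots+|V_\ell|\le2^\ell$. Put

$$T=\{i\}\cup V_0\cup\dots\cup V_\ell,\qquad O=V_{\ell+1}\cup\dots\cup V_{\ell^*},$$

and run Prune$(T,O)$. Membership in $O$ is read from a label on each coordinate, so $O$ is never listed. Set $V_\ell=T'$, empty the lower layers, and make $T\setminus T'$ inactive. If Prune returns a growth direction, we answer the query with it.

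Suppose that all calls to Prune succeed. Lemma 3(a), with $\beta=\beta_{\ell+1}$, restores (5.4) at level $\ell$ and hence at all lower levels. The higher levels are untouched. When no inactive coordinate remains, (5.4) at $\ell=0$ says that $P\succeq-4\theta I$, and we report that $H\succeq\theta W$.

A coordinate becomes inactive at the start, through an update, or as part of the support of a returned direction. At load $n$, there have therefore been at most $2n$ insertions. Each uses fresh randomness, so by Lemma 6 all succeed except with probability $4ne^{-\Gamma}$, however the updates are chosen.

It remains to bound $\sum|T|$. By the minimality of $\ell$, at least half of $T$ lies outside the old $V_\ell$. Each such coordinate either moves up to layer $\ell$ or becomes inactive. This happens to a coordinate at most $\ell^*+1$ times between its insertion and its next deactivation. So $\sum|T|\le4n(\ell^*+1)$, and Lemma 6 gives total time $n\Gamma^{O(1)}$. ∎

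## 6. Discussion

For polynomially bounded $R$, Theorem 1 gives time $N^{1+o(1)}$ whenever $\varepsilon\ge(\log N)^{-a}$ for a fixed $a<2$. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial. In our proof it is exponential for two reasons: cancellation among the signed walks of Lemma 4, and the width of the bands in Lemma 5.

Our guarantee is invariant under rescaling of the features. The LogDet divergence is invariant under all invertible linear maps, which do not preserve sparsity. This difference is why Corollary 1 needs the parameter $\mu$. Whether $\mu$ can be removed for kernel learning, while keeping nearly linear time, is left open.
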